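# On the Approximability of Allocation with Read-Once Preferences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zinkevich, Blum and Sandholm proposed read-once formulas as preferences that can be elicited with polynomially many value queries. They also showed that dividing items between two such parties is NP-hard to approximate beyond $1/2$. That proof depends on a gate expressing complementarity. We ask how much the ratio can be improved by giving up such gates.

Fix the number $r\ge2$ of parties, let $\alpha_r=1-(1-1/r)^r$, and allow SUM together with any set of their $\mathrm{GENERAL}_{k,l}$ gates. There are three cases.

- If some gate expresses complementarity, the best ratio is $1/r$ unless P = NP.
- If the gates are $\mathrm{MAX}_l$ (the sum of the $l$ largest inputs) for infinitely many $l$, then $\alpha_r$ is achievable, and any larger constant is NP-hard assuming the Unique Games Conjecture.
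- If the gates are $\mathrm{MAX}_l$ for finitely many $l$, a randomized polynomial-time algorithm beats $\alpha_r$ by a constant.

The second case is our main result. For two parties it places the threshold at exactly $3/4$, and without the conjecture it gives NP-hardness beyond $6/7$. Under the conjecture we also show that, as $r$ grows, the threshold tends to $1-1/\mathrm e$ even for SUM–MAX–SUM formulas.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** combinatorial auctions, read-once formulas, hardness of approximation

## 1. INTRODUCTION

An auctioneer selling many items must find out what the bidders want and then decide who gets what. A restriction on preferences that makes the first task easy need not help with the second. Here we measure how much one such restriction helps.

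Zinkevich, Blum and Sandholm [18] describe a party's preferences by a *read-once formula*: a tree whose leaves are distinct items with nonnegative multipliers. A leaf outputs its multiplier if the party receives the item, and zero otherwise. A SUM gate adds its inputs. For $1\le k\le l$, a $\mathrm{GENERAL}_{k,l}$ gate outputs zero when fewer than $k$ inputs are positive, and otherwise adds its $l$ largest inputs. Gates may have any number of inputs. We write $\mathrm{MAX}_l=\mathrm{GENERAL}_{1,l}$ and $\mathrm{MAX}=\mathrm{MAX}_1$.

Gates with $k\ge2$ express complementarity, while $\mathrm{MAX}_l$ gates express capacities. For example, a carrier bidding on delivery contracts may be able to open three depots, each of which can serve five contracts from its own district. Its valuation is a $\mathrm{MAX}_3$ of $\mathrm{MAX}_5$ gates.

It is shown in [18] that these formulas can be elicited in polynomial time, and later work developed the connection between elicitation and learning [2, 13]. On allocation, [18] gives two results. The optimal welfare, that is, the largest possible sum of the parties' values, can be found for one read-once party and one additive party. For two read-once parties, obtaining more than half of it is NP-hard. The latter proof uses complementarity in an essential way, and leaves open what happens with capacities alone.

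Formulas over SUM and $\mathrm{MAX}_l$ are maxima of additive functions, also called XOS valuations. For $r$ parties with XOS valuations, the linear programming methods of Dobzinski and Schapira [5] and Feige [8] obtain the fraction
$$\alpha_r=1-(1-1/r)^r$$
of the optimum, given suitable oracles. Matching lower bounds are known in several models. The limit $1-1/\mathrm e$ is NP-hard to beat for XOS and coverage valuations [4, 12]. For submodular valuations, $\alpha_r$ is optimal both for value queries [14] and, unless NP = RP, for succinctly represented functions [6].

These lower bounds do not apply to read-once formulas. A formula is short and can be elicited, so it hides no information. The coverage reductions let an item take part in many alternatives of the same bidder, which a read-once formula forbids. One might therefore hope for a better ratio.

We show that the answer depends on the gates. In the table, $r\ge2$ is fixed, SUM is always allowed, and "hard beyond" means that every larger constant is NP-hard to achieve.

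| Other gates allowed | Achievable | Hard beyond |
|---|---|---|
| any set containing a gate with $k\ge2$ | $1/r$ | $1/r$ |
| $\mathrm{MAX}_l$ for infinitely many $l$ | $\alpha_r$ | $\alpha_r$, under UGC |
| $\mathrm{MAX}_l$ for finitely many $l$ | $\alpha_r+c$ for some $c>0$ | not determined here |

UGC is Khot's Unique Games Conjecture [10]. A proof of it was announced in a September 2026 preprint [16]. Granting that proof, our bounds are plain NP-hardness results. We keep the hypothesis explicit, and also give a weaker bound that does not use it.

The second row is the main result (Section 3). Its formulas discard a small fraction of the items at each of many levels. The indicator of the surviving items is then the end of a martingale that moves by rare, large jumps. A low-degree function with no influential coordinate gives a martingale with almost no jumps. The two must be nearly uncorrelated, and this forces successful parties to encode a solution to a unique game.

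The third row (Section 4) shows that unbounded capacities are necessary for this lower bound. The first row (Section 5) is a short extension of the argument in [18].

## 2. ALLOCATION BY INDEPENDENT ROUNDING

We first derive the known ratio $\alpha_r$ in a form needed later. Formulas are given explicitly, with rational multipliers, and OPT denotes the optimal welfare. Ratios of randomized algorithms refer to expected welfare. Until Section 5, all gates are SUM or $\mathrm{MAX}_l$ gates.

DEFINITION 1. *A **selection** in a formula is a set of nodes that contains the root, is closed under taking parents, and contains at most $l$ children of each $\mathrm{MAX}_l$ gate. A **flow** assigns a number $a_c$ to each node so that the root has value 1, $0\le a_c\le a_g$ for each child $c$ of a gate $g$, and $\sum_c a_c\le l\,a_g$ over the children of each $\mathrm{MAX}_l$ gate $g$.*

By induction on the tree, the value of a bundle $S$ is the maximum, over selections, of the total multiplier of the selected leaves in $S$.

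Every flow is the vector of marginals of a random selection that is easy to sample. At a selected gate $g$, lay half-open intervals of lengths $a_c/a_g$ end to end. Select the children whose intervals meet a uniformly shifted copy of the integers.

To *round* a list of $r$ flows, sample the selections independently and give each item to the party with the largest multiplier among those selecting it. Write $w_{b,i}$ and $a_{b,i}$ for party $b$'s multiplier and flow at item $i$. We may assume that every item occurs in every formula, by adding leaves of multiplier zero under a SUM at the root. Put $\operatorname{cov}(a_1,\dots,a_r)=1-\prod_b(1-a_b)$. The expected welfare of rounding is at least
$$\sum_i\int_0^\infty \operatorname{cov}\big((a_{b,i}\mathbf 1[w_{b,i}>t])_{b\le r}\big)\,dt.\tag{1}$$

LEMMA 1. *For $r\ge2$ there is $c_r>0$ with the following property. If $a_b\ge0$ and $y=\sum_ba_b\le1$, then $\operatorname{cov}(a)\ge\alpha_ry$. If also some $a_b\le1/(2r)$, then $\operatorname{cov}(a)\ge(\alpha_r+c_r)y$.*

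PROOF. The AM–GM inequality and concavity give $\operatorname{cov}(a)\ge1-(1-y/r)^r\ge\alpha_ry$. For $y>0$, both are equalities only at $a=(1/r,\dots,1/r)$. The function $\operatorname{cov}(a)/y$, given the value 1 at the origin, is continuous. The second claim follows by compactness. □

THEOREM 1 (FOLLOWING [5, 8]). *For formulas over SUM and arbitrary $\mathrm{MAX}_l$ gates, the ratio $\alpha_r$ is achievable in randomized polynomial time.*

PROOF. Maximize $\sum_{b,i}w_{b,i}a_{b,i}$ over flows with $\sum_ba_{b,i}\le1$ for every $i$. This linear program has value at least OPT. Round its solution and apply Lemma 1 to (1). □

## 3. HARDNESS OF ALLOCATION OVER {SUM, MAX$_l$}

A *unique game* is a bipartite multigraph on vertex sets $V,U$, without isolated vertices, with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\operatorname{lab}:V\cup U\to[R]$ satisfies $e=(v,u)$ if $\operatorname{lab}(u)=\pi_e(\operatorname{lab}(v))$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

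UGC states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. Bhangale and Khot [1] proved the following weaker statement. For every $\delta>0$ there is an $R$ for which it is NP-hard, on games regular on the side $V$, to distinguish these two cases:

- some labeling satisfies all edges at a $1/2-\delta$ fraction of $V$;
- the value is at most $\delta$.

THEOREM 2. *For every $r\ge2$ and $\varepsilon>0$ there is an $l_0$ such that the following hold for every $l\ge l_0$ and $r$ parties with read-once formulas over $\{\mathrm{SUM},\mathrm{MAX}_l\}$.*

1. *Assuming UGC, it is NP-hard to achieve the ratio $\alpha_r+\varepsilon$.*
2. *Unconditionally, it is NP-hard to achieve the ratio $2\alpha_r/(1+\alpha_r)+\varepsilon$.*

*Both hold even if the formulas have constant depth, every $\mathrm{MAX}_l$ gate has $l+1$ inputs, and all parties use the same multipliers.*

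The plan is as follows. Each item carries a table that names, for each label, the party that should receive it, much as in Feige's partition systems [7]. A party's formula reveals that party's share of the table gradually, one row per level. Parties who follow the same label select disjoint sets that cover almost everything. We show that a party who follows no label selects a set nearly independent of the others. To extract labels we use the averaging and influence-decoding method of Khot, Kindler, Mossel and O'Donnell [11].

### 3.1 The reduction

Fix integers $q>l$ and $d\ge1$, and put
$$p=(l/q)^d,\qquad \gamma=1-rp.$$
We require $\gamma>0$.

A *view* is a $d\times R$ matrix $X$ over $\mathbb Z_q$, with rows $X^1,\dots,X^d$. A column is *live* if all its entries lie in $\{0,\dots,l-1\}$. Let $h(X)\in\{0,1\}^R$ indicate the live columns. For uniform $X$, these bits are independent with mean $p$.

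Given a unique game, consider this experiment.

1. Choose $v\in V$ with probability proportional to its degree. For each party $b$, independently choose a uniform edge $e_b=(v,u_b)$ at $v$.
2. For each label $i$, independently choose $z_i\in\{0,\dots,r\}$. It equals $0$ with probability $\gamma$ and each other value with probability $p$. Put $h^b_i=\mathbf 1[z_i=b]$.
3. For each $b$, independently choose $X_b$ uniformly among the views in which, for all $i$, column $\pi_{e_b}(i)$ is live exactly when $h_i^b=1$.

Given the edges, each $X_b$ on its own is uniform.

There is one item for each possible outcome of the experiment. Its multiplier, for every party, is the probability of that outcome. Since $r,q,d,R$ are constants, there are polynomially many items.

Partition $\mathbb Z_q^R$ into *lines* $\{x+t(1,\dots,1):t\in\mathbb Z_q\}$. Let $T_b(u,x^1,\dots,x^d)$ be the SUM of the items with $u_b=u$ and $X_b=(x^1,\dots,x^d)$. For $j=d,\dots,1$, define
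$$T_b(u,x^1,\dots,x^{j-1})=\mathop{\mathrm{SUM}}_{\text{lines }\Lambda}\ \mathrm{MAX}_l\big(T_b(u,x^1,\dots,x^{j-1},x):x\in\Lambda\big).$$
Party $b$'s formula is the SUM of $T_b(u)$ over $u\in U$. It is read-once because an item determines $(u_b,X_b)$.

DEFINITION 2. *For each $j$ and each sequence of $j-1$ rows, choose $l$ points of every line to be kept as row $j$. The set of views all of whose rows are kept is called **admissible**.*

An admissible set has measure $p$, and permuting columns preserves admissibility. A maximal selection for party $b$ amounts to one admissible set $A_{b,u}$ for each $u$. As the multipliers are common to all parties,
$$\mathrm{OPT}=\max_{(A_{b,u})}\Pr[\,X_b\in A_{b,u_b}\text{ for some }b\,].\tag{2}$$

LEMMA 2. *If a labeling satisfies all of $e_1,\dots,e_r$ with probability at least $t$, then*
$$\mathrm{OPT}\ge t\,rp+(1-t)\big(1-(1-p)^r\big).$$

PROOF. Let $A_{b,u}$ consist of the views whose column $\operatorname{lab}(u)$ is live. It is admissible, since each coordinate takes every value exactly once on a line. Party $b$ selects the item exactly when $z_{i_b}=b$, where $i_b=\pi_{e_b}^{-1}(\operatorname{lab}(u_b))$.

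If all $r$ edges are satisfied, the $i_b$ coincide, and the item is selected with probability $rp$. In general, group the parties by $i_b$. The groups act independently, and a group of size $j$ misses the item with probability $1-jp\le(1-p)^j$. So the item is selected with probability at least $1-(1-p)^r$, a quantity that is at most $rp$. □

### 3.2 Bounding the welfare

For admissible $A$ and uniform $X$, put $\varphi_A(h)=\Pr[X\in A\mid h(X)=h]$. A *profile* is an average of functions $\varphi_A$. It takes values in $[0,1]$ and has mean $p$ on independent bits of mean $p$.

Let $\sigma^2=p(1-p)$ and $\chi_i=(h_i-p)/\sigma$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis, and we write $\varphi=\sum_S\hat\varphi(S)\chi_S$. For a degree bound $D$ and $\rho=p/(p+\gamma)$, define
$$\operatorname{Inf}_i(\varphi)=\sum_{S\ni i,\ |S|\le D}\hat\varphi(S)^2,\qquad \operatorname{Stab}(\varphi)=\sum_{S\ne\emptyset}\rho^{|S|}\hat\varphi(S)^2.$$

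LEMMA 3. *Suppose that every profile whose influences are all at most $\tau$ has $\operatorname{Stab}\le(\varepsilon/r)^2$. If the game has value at most $\delta$, then*
$$\mathrm{OPT}\le\alpha_r+\varepsilon+4rD\delta/\tau^2.$$

PROOF. Fix sets attaining (2). Write $\varphi_{b,u}=\varphi_{A_{b,u}}$, and define the profiles
$$\varphi_{b,v}(h)=\mathbb E_{e=(v,u)}\,\varphi_{b,u}(h\circ\pi_e^{-1}).$$
Given $v$ and $z$, the parties select the item independently, with probabilities $\varphi_{b,v}(h^b)$.

Call $v$ *bad for $b$* if $\operatorname{Inf}_i(\varphi_{b,v})>\tau$ for some $i$. Fix $b$, and label each such $v$ by such an $i$. Label each $u$ uniformly from the list of $j$ with $\operatorname{Inf}_j(\varphi_{b,u})\ge\tau/2$, if there are any. The influences sum to at most $D$, so a list has at most $2D/\tau$ members.

Influence is convex in the function and is at most 1. Hence at a bad $v$ with label $i$, at least a $\tau/2$ fraction of the edges $e=(v,u)$ have $\pi_e(i)$ in the list of $u$. Our labeling therefore satisfies an expected fraction at least $\Pr[v\text{ bad for }b]\cdot\tau^2/(4D)$ of all edges. It follows that $v$ is bad for some party with probability at most $4rD\delta/\tau^2$.

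Now fix a $v$ that is bad for no party. The item is missed with probability $\mathbb E\prod_b(1-\varphi_{b,v}(h^b))$. Replace the factors by $1-p$, one at a time. When factor $b$ is replaced, the product of the others lies in $[0,1]$. It depends only on the string $z'$ obtained from $z$ by changing each entry $b$ to $0$. So the expectation changes by at most
$$\big\|\mathbb E[\varphi_{b,v}(h^b)-p\mid z']\big\|_2.$$
The variables $\mathbb E[\chi_i(h^b)\mid z'_i]$ are independent, with mean zero and variance
$$\frac{p^2/(p+\gamma)-p^2}{p(1-p)}\le\rho.$$
The change is thus at most $\operatorname{Stab}(\varphi_{b,v})^{1/2}\le\varepsilon/r$. Given $v$, the item is selected with probability at most $1-(1-p)^r+\varepsilon\le\alpha_r+\varepsilon$. □

For fixed $r$ and small $\varepsilon$, the hypothesis of Lemma 3 fails for general functions of mean $p$: a threshold function of $\sum_ih_i$ violates it. We must use the way admissible sets are built.

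For the rest of this subsection let $q=l+1$ and $\eta=1/q$. For a function $P$ of a uniform view, define the increments
$$N_j=\mathbb E[P\mid X^1,\dots,X^j]-\mathbb E[P\mid X^1,\dots,X^{j-1}].$$
The next lemma is a discrete form of the classical orthogonality between pure-jump and continuous martingales.

LEMMA 4. *If $A$ is admissible and $\mathbb EP=0$, then $\mathbb E[\mathbf 1_AP]\le\mathbb E\max_j|N_j|$.*

PROOF. Let $J$ be the index of the first row that is not kept, with $J=\infty$ on $A$. Whatever the earlier rows are, a row is kept with probability $1-\eta$. Hence
$$\mathbb E[\mathbf 1_A\mid X^1,\dots,X^j]=(1-\eta)^{d-j}\,\mathbf 1[J>j].$$
This martingale has increments
$$M_j=(1-\eta)^{d-j}\big(\eta\,\mathbf 1[J\ge j]-\mathbf 1[J=j]\big).$$
Increments at different times are orthogonal. The event $J\ge j$ depends only on the first $j-1$ rows, so its indicator is orthogonal to $N_j$. Therefore
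$$\mathbb E[\mathbf 1_AP]=\sum_j\mathbb E[M_jN_j]=-\sum_j(1-\eta)^{d-j}\,\mathbb E\big[\mathbf 1[J=j]\,N_j\big].$$
The events $J=j$ are disjoint, which gives the bound. □

LEMMA 5. *Suppose $1/(2r)\le p\le1/2$ and $\eta\le1/(4r)$. Let $P$ be a polynomial of degree at most $D$ in $h(X)$, with $\|P\|_2\le1$ and all influences at most $\tau$. Then*
$$\mathbb E\max_j|N_j|\le C(\eta+\tau)^{1/4},$$
*where $C$ depends only on $r$ and $D$.*

Appendix A gives the calculation. It is essential that $C$ does not depend on $q$, $d$ or $R$.

*Proof (of Theorem 2):* Let $\varepsilon<1/4$, and take $l$ large enough that $\eta\le\min(\varepsilon,1/(4r))$. Let $d$ be least with $r(1-\eta)^d\le1-\varepsilon$. Then $1-2\varepsilon\le rp\le1-\varepsilon$. In particular, $1/(2r)\le p\le1/2$ and $\rho\le1/(1+\varepsilon)$.

Let $\varphi$ be a profile with all influences at most $\tau$, and put $P=\sum_{1\le|S|\le D}\hat\varphi(S)\chi_S$. Then $\|P\|_2^2=\mathbb E[\varphi P]$ is an average of quantities $\mathbb E[\mathbf 1_AP]$. Lemmas 4 and 5 give
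$$\operatorname{Stab}(\varphi)\le\|P\|_2^2+\rho^D\le C(\eta+\tau)^{1/4}+(1+\varepsilon)^{-D}.$$
Choose $D$ so that the second term is at most $\varepsilon^2/(2r^2)$. Then choose $\tau\le1$ and $l_0$ so that the first term obeys the same bound for all $l\ge l_0$. Finally, put $\delta=\varepsilon\tau^2/(4rD)$.

If the game has value at most $\delta$, Lemma 3 gives $\mathrm{OPT}\le\alpha_r+2\varepsilon$. If it has value at least $1-\delta$, Lemma 2 with $t=1-r\delta$ gives $\mathrm{OPT}\ge1-3\varepsilon$. For a yes-instance of Bhangale and Khot, Lemma 2 with $t=1/2-\delta$ gives $\mathrm{OPT}\ge(1+\alpha_r)/2-O(\varepsilon)$. Rescaling $\varepsilon$ proves both parts. □

### 3.3 Many parties

When there are many parties, one level of ordinary MAX gates is enough.

THEOREM 3. *Assume UGC. For every $l\ge1$, every $\varepsilon>0$ and all sufficiently large $r$, it is NP-hard to achieve the ratio $1-1/\mathrm e+\varepsilon$ for $r$ parties with read-once formulas of the form SUM–$\mathrm{MAX}_l$–SUM.*

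PROOF. Use the reduction with $d=1$, merging the top two layers of SUM gates. Let $\varepsilon<1/4$, and let $q$ be least with $rl/q\le1-\varepsilon$. For large $r$ we have $rp\ge1-2\varepsilon$, and $\rho\le p/\varepsilon$. Put $D=1$ and $\tau=p^2\sigma^2$.

Let $\varphi$ be a profile with all influences at most $\tau$. Put $P=\sum_i\hat\varphi(\{i\})\chi_i$ and $W=\|P\|_2^2$. Since $\mathbb E\chi_i^4\le\sigma^{-2}$, we have $\mathbb EP^4\le3W^2+p^2W$. By Hölder's inequality,
$$W=\mathbb E[\varphi P]\le p^{3/4}(3W^2+p^2W)^{1/4}.$$
If $W\ge p^2$, this gives $W\le2p^{3/2}$, and otherwise that bound is immediate. Hence
$$\operatorname{Stab}(\varphi)\le2\rho p^{3/2}+\rho^2p\le3\varepsilon^{-2}r^{-5/2},$$
which is at most $(\varepsilon/r)^2$ for large $r$.

With $\delta=\varepsilon\tau^2/(4r)$, Lemmas 2 and 3 again separate $\mathrm{OPT}\ge1-3\varepsilon$ from $\mathrm{OPT}\le\alpha_r+2\varepsilon$. As $\alpha_r\to1-1/\mathrm e$, rescaling $\varepsilon$ finishes the proof. □

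## 4. ALLOCATION WITH BOUNDED CAPACITIES

In Theorem 2 the capacity $l$ grows as $\varepsilon$ shrinks. This cannot be avoided, whatever the depth and fan-in of the formulas, unless NP has randomized polynomial-time algorithms.

THEOREM 4. *For all $r\ge2$ and $K\ge1$ there is $c>0$ such that the ratio $\alpha_r+c$ is achievable in randomized polynomial time for $r$ parties with read-once formulas over $\{\mathrm{SUM},\mathrm{MAX}_1,\dots,\mathrm{MAX}_K\}$.*

Independent rounding loses welfare when two parties select the same item. We perturb the flows of two parties so that this happens less often. The perturbations are clipped Gaussian projections of a semidefinite solution, an idea used by Charikar and Wirth [3] and Håstad [9]. The difficulty here is that a flow may have almost no room to move at each of many levels. As is customary, we treat semidefinite programming and Gaussian sampling as exact.

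The program has a unit vector $x_0$ and a vector $x_c$ for each node of each formula. Write $a_c=\|x_c\|^2$. We maximize $Z=\sum_{b,i}w_{b,i}a_{b,i}$ subject to three conditions.

- **(V1)** Each root has the vector $x_0$, and $\langle x_c,x_g\rangle=a_c$ whenever $g$ is an ancestor of $c$.
- **(V2)** The children of each $\mathrm{MAX}_l$ gate $g$ satisfy $\sum_ca_c\le l\,a_g$, $\ \langle x_c,x_{c'}\rangle\ge0$, and $\sum_{c'}\langle x_c,x_{c'}\rangle\le l\,a_c$. The last sum includes $c'=c$.
- **(V3)** Each item $i$ satisfies $\sum_ba_{b,i}\le1$ and $\langle x_{1,i},x_{2,i}\rangle=0$.

An optimal allocation gives selections with disjoint sets of items. Assigning $x_0$ to selected nodes and $0$ to the others shows that $Z\ge\mathrm{OPT}$. The numbers $a_c$ form flows, since $a_g-a_c=\|x_g-x_c\|^2$ for a child $c$ of $g$. Conditions (V1) and (V2) survive the deletion of subtrees.

The next lemma says that a flow can either be improved directly or be made to follow its vectors.

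LEMMA 6. *For all $K\ge1$ and $\beta,\theta\in(0,1)$ there is $s\in(0,1)$ with the following property. Take a formula with capacities at most $K$ and vectors satisfying (V1) and (V2), with $a_c\ge\beta$ at every node. From a standard Gaussian vector $G$ one can compute in polynomial time a flow $a+s\zeta$ with $\mathbb E\zeta=0$. For any leaf weights $\lambda_i\ge0$ of total at most 1, at least one of the following holds:*

1. *some flow $\tilde a$ has $\sum_i\lambda_i(\tilde a_i-a_i)\ge s$;*
2. *$\sum_i\lambda_i\,\mathbb E\big(\zeta_i-\langle G,x_i-a_ix_0\rangle\big)^2\le\theta$.*

We prove this in Appendix B.

*Proof (of Theorem 4):* Put $\beta=1/(2r)$ and $\theta=\beta^7/36$, and take $s$ from Lemma 6. Solve the program. Call item $i$ *contested* if $a_{b,i}\ge\beta$ for every $b$. Let $m_i=\min_bw_{b,i}$. With sums over contested items from now on, put
$$m=\sum_im_i,\qquad Z_0=\sum_im_i\sum_ba_{b,i}\le m.$$

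The first candidate allocation rounds $a$. In (1), the second bound of Lemma 1 applies unless $i$ is contested and $t<m_i$. So this candidate has expected welfare at least
$$\alpha_rZ+c_r(Z-Z_0).\tag{3}$$
If $m=0$, this proves the theorem.

Otherwise, prune each formula to its contested leaves and their ancestors. All remaining flow values are at least $\beta$. Rounding any flows $\tilde a$ of the pruned formulas gives expected welfare at least
$$H(\tilde a)=\sum_im_i\operatorname{cov}(\tilde a_{1,i},\dots,\tilde a_{r,i}).$$
By Lemma 1, $H(a)\ge\alpha_rZ_0$.

Apply Lemma 6 to parties $b=1,2$, using the same $G$ and the weights
$$\lambda_{b,i}=\frac{m_i}m\prod_{b'\ne b}(1-a_{b',i})\ \ge\ \frac{\beta m_i}m.$$
The inequality holds because the product is at least $1-\sum_{b'\ne b}a_{b',i}\ge a_{b,i}$.

The second and third candidates replace the flow of party 1 or party 2, respectively, by a flow maximizing $\sum_i\lambda_{b,i}\tilde a_{b,i}$, and then round. If alternative 1 holds for either party, the corresponding replacement raises $H$ by at least $sm$.

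The fourth candidate perturbs both flows as in Lemma 6, and then rounds. Since $H$ is multilinear and the perturbations have mean zero, the expected increase in $H$ is
$$-s^2\sum_im_i\nu_i\,\mathbb E[\zeta_{1,i}\zeta_{2,i}],\qquad\text{where }\nu_i=\prod_{b\ge3}(1-a_{b,i})\in[\beta,1].$$
Suppose alternative 2 holds for both parties. The variables $g_{b,i}=\langle G,x_{b,i}-a_{b,i}x_0\rangle$ have variance at most 1. By (V1) and (V3),
$$\mathbb E[g_{1,i}g_{2,i}]=-a_{1,i}a_{2,i}\le-\beta^2.$$
Also $\sum_i(m_i/m)\,\mathbb E(\zeta_{b,i}-g_{b,i})^2\le\theta/\beta$ for $b=1,2$. By Cauchy–Schwarz, the expected increase is at least
$$s^2m\big(\beta^3-2\sqrt{\theta/\beta}-\theta/\beta\big)\ge c'm,\qquad\text{where }c'=s^2\beta^3/2\le s.$$

Thus one of the last three candidates has expected welfare at least $(\alpha_r+c')Z_0$. If $Z_0\ge(1-c'/2)Z$, this is at least $(\alpha_r+c'/2)Z$, because $\alpha_r+c'\le1$. Otherwise (3) is at least $(\alpha_r+c_rc'/2)Z$. The algorithm returns the best of the four allocations. □

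## 5. GATES THAT EXPRESS COMPLEMENTARITY

The remaining case follows by placing a copy of the two-party construction of [18] between every two parties.

THEOREM 5. *Fix $r\ge2$ and a gate set containing SUM and some $\mathrm{GENERAL}_{k,l}$ with $k\ge2$. The ratio $1/r$ is achievable in polynomial time, and $1/r+\varepsilon$ is NP-hard for every $\varepsilon>0$.*

PROOF. The valuations are monotone, so the best of the $r$ allocations that give everything to one party achieves $1/r$.

For hardness, regard a positive output as true. SUM then acts as OR. With exactly $k$ inputs, $\mathrm{GENERAL}_{k,l}$ acts as AND and adds its inputs when true. Filling $k-2$ inputs with fresh items that no other party values gives a binary AND.

Take a CNF formula in which every variable occurs with both signs, and make an item for each occurrence of a literal. Consider two read-once conditions on a bundle:

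- for each variable, it contains all positive occurrences or all negative occurrences;
- it meets every clause.

Disjoint bundles can meet these two conditions exactly when the CNF formula is satisfiable, with the first bundle taking the false literals.

Make a separate copy of these items for each pair of parties, and assign one condition to each member of the pair. A party's formula is the AND of its $r-1$ conditions and a private item of multiplier 1. Its other multipliers are positive and total at most $\varepsilon$. If the CNF formula is satisfiable, then $\mathrm{OPT}\ge r$. If not, at most one party can have positive value, so $\mathrm{OPT}\le1+\varepsilon$. □

## 6. CONCLUSIONS AND FUTURE WORK

Removing complementarity from read-once preferences raises the best allocation ratio from $1/r$ to $1-(1-1/r)^r$. Under UGC it raises it no further: these formulas are as hard to allocate approximately as general XOS valuations. Bounding the capacities gives a strict improvement for every fixed number of parties. Under UGC, that improvement tends to zero as either the capacities or the number of parties grow.

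The constant in Theorem 4 is small, and we have not determined the exact threshold for a finite set of $\mathrm{MAX}_l$ gates. The first case to settle is two parties over $\{\mathrm{SUM},\mathrm{MAX}\}$. It would also be interesting to know whether the depth in Theorem 2 must grow as $\varepsilon$ shrinks.

## 7. REFERENCES

[1] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *Theory of Computing*, 18(5):1–28, 2022.

[2] A. Blum, J. Jackson, T. Sandholm, and M. Zinkevich. Preference elicitation and query learning. *Journal of Machine Learning Research*, 5:649–667, 2004.

[3] M. Charikar and A. Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In *FOCS*, 2004.

[4] S. Dobzinski, N. Nisan, and M. Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. *Mathematics of Operations Research*, 35(1), 2010.

[5] S. Dobzinski and M. Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. In *SODA*, 2006.

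[6] S. Dobzinski and J. Vondrák. From query complexity to computational complexity. In *STOC*, 2012.

[7] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[8] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1), 2009.

[9] J. Håstad. Every 2-CSP allows nontrivial approximation. *Computational Complexity*, 17(4), 2008.

[10] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[11] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.

[12] S. Khot, R. Lipton, E. Markakis, and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica*, 52(1), 2008.

[13] S. Lahaie and D. Parkes. Applying learning algorithms to preference elicitation. In *ACM-EC*, 2004.

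[14] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *ACM-EC*, 2008.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[17] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 1970.

[18] M. Zinkevich, A. Blum, and T. Sandholm. On polynomial-time preference elicitation with value queries. In *ACM-EC*, 2003.

## APPENDIX

## A. BOUNDING THE JUMPS

We use hypercontractivity in the following form [15, Theorem 10.21]. If $F$ has degree at most $D$ in independent bits of mean $p\le1/2$, then $\mathbb EF^4\le B(\mathbb EF^2)^2$, where $B=(9/p)^D$.

*Proof (of Lemma 5):* Regard $P$ as a multilinear polynomial in $\chi=(\chi_1,\dots,\chi_R)$, and write $\partial_TP$ for its derivative in the variables of $T$. The hypotheses give
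$$\eta\le\frac1{4r}\le\sigma^2,\qquad B\le(18r)^D,\qquad d\eta\le\ln(1/p)\le\ln(2r).$$

Let $\xi^j=\mathbb E[\chi\mid X^1,\dots,X^j]$. Given these rows, the columns are still independent. So the conditional expectation of any multilinear $F(\chi)$ is $F(\xi^j)$. In particular, $N_j=P(\xi^j)-P(\xi^{j-1})$. By Jensen's inequality, the $L^2$ and $L^4$ norms of $\partial_TP(\xi^{j-1})$ are at most those of $\partial_TP(\chi)$.

Fix $j$ and put $\Delta_i=\xi^j_i-\xi^{j-1}_i$. If $y_i^t$ indicates that $X^t_i\in\{0,\dots,l-1\}$, then
$$\Delta_i=\sigma^{-1}(1-\eta)^{d-j}\Big(\prod_{t<j}y_i^t\Big)\big(y_i^j-(1-\eta)\big).$$
Given the first $j-1$ rows, the $\Delta_i$ are independent with mean zero. Their second moments are at most $\eta/\sigma^2$, and their fourth moments are at most $\eta/\sigma^4$.

Expanding $P$ about $\xi^{j-1}$ gives $N_j=L_j+Q_j$, where, with $c_i=\partial_iP(\xi^{j-1})$,
$$L_j=\sum_ic_i\Delta_i,\qquad Q_j=\sum_{|T|\ge2}\partial_TP(\xi^{j-1})\prod_{i\in T}\Delta_i.$$
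The terms of $Q_j$ are conditionally orthogonal, and
$$\sum_T\|\partial_TP(\chi)\|_2^2=\sum_S2^{|S|}\hat P(S)^2\le2^D.$$
As $\eta/\sigma^2\le1$, it follows that $\mathbb EQ_j^2\le2^D\eta^2/\sigma^4$.

Hypercontractivity gives $\mathbb Ec_i^4\le B\operatorname{Inf}_i(P)^2$, and the influences sum to at most $D$. Therefore
$$\sum_i\mathbb Ec_i^4\le BD\tau,\qquad \mathbb E\Big(\sum_ic_i^2\Big)^2\le\Big(\sum_i\|c_i\|_4^2\Big)^2\le BD^2.$$
Expanding the fourth power of a sum of independent centered variables (the elementary case of Rosenthal's inequality [17]) yields
$$\mathbb EL_j^4\le\sigma^{-4}B\,(3\eta^2D^2+\eta D\tau).$$

Finally,
$$\mathbb E\max_j|N_j|\le\Big(\sum_j\mathbb EL_j^4\Big)^{1/4}+\Big(\sum_j\mathbb EQ_j^2\Big)^{1/2}.$$
Since $d\eta\le\ln(2r)$, the two terms are $O((\eta+\tau)^{1/4})$ and $O(\eta^{1/2})$, with constants depending only on $r$ and $D$. □

## B. PERTURBING A FLOW

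*Proof (of Lemma 6):* Constants hidden by $O(\cdot)$ depend only on $K$ and $\beta$. Sums along paths omit the root. For a node $c$ with parent $g$, let $d_c=a_g-a_c$. Along any path from the root, the $d_c$ sum to at most 1. Let $\lambda(c)$ be the total weight of the leaves at or below $c$.

Call a $\mathrm{MAX}_l$ gate $g$ *crowded* if it has more than $l$ children. It has at most $K/\beta$ children, and its *slack* $\sigma_g=l\,a_g-\sum_ca_c$ lies in $[0,K]$. Choose a child $g^*$ of least flow and call it the *donor* of $g$. Since $a_{g^*}\le l\,a_g/(l+1)$,
$$d_{g^*}\ge\kappa_0:=\beta/(K+1).$$
A path therefore contains at most $1/\kappa_0$ donors, and $\sum_g\lambda(g^*)=O(1)$.

Let $\kappa\in(0,\kappa_0)$, to be fixed at the end. A non-root node is *stiff* if $d_c<\kappa$, and *free* if it is neither stiff nor a donor. No donor is stiff, and a path contains at most $1/\kappa$ non-root nodes that are not stiff. Put
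$$\Phi=\sum_{c\text{ stiff}}d_c\lambda(c)+\sum_{g\text{ crowded}}\sigma_g\lambda(g^*).$$
We show that alternative 1 holds when $\Phi$ is large and alternative 2 holds when it is small.

**Step 1: moving flow.** Suppose numbers $u_c$ on the non-root nodes satisfy:

- (a) $u_c\le d_c/2$ for each $c$;
- (b) $\sum_cu_c\le\sigma_g/2$ over the children of each crowded gate $g$;
- (c) $\sum|u_c|\le\beta/2$ along each path from the root.

Let $t_c$ be the sum of $u_{c'}/a_{c'}$ along the path to $c$, including $c$, and put $\tilde a_c=a_c(1+t_c)$. By (c), $|t_c|\le1/2$. For a child $c$ of $g$ we have $\tilde a_c=a_c(1+t_g)+u_c$. Hence
$$\tilde a_g-\tilde a_c=d_c(1+t_g)-u_c\ge0,$$
and at a crowded gate
$$l\,\tilde a_g-\sum_c\tilde a_c=\sigma_g(1+t_g)-\sum_cu_c\ge0.$$
At other gates the capacity constraint follows from $\tilde a_c\le\tilde a_g$. So $\tilde a$ is a flow.

**Step 2: a direct improvement.** Put $\Lambda(c)=\sum_i\lambda_ia_i/a_c$, summed over the leaves at or below $c$. Then $\beta\lambda(c)\le\Lambda(c)\le\lambda(c)$. The flow of Step 1 satisfies
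$$\sum_i\lambda_i(\tilde a_i-a_i)=\sum_cu_c\Lambda(c).$$

Call a stiff node $c$ *light* if its parent $g$ is crowded and $\Lambda(c)<2\Lambda(g^*)$. Call the other stiff nodes *heavy*. The contribution of the light nodes to $\Phi$ is at most
$$\sum_g\frac K\beta\cdot\kappa\cdot\frac{2\lambda(g^*)}\beta=O(\kappa).$$

Set $u_c=\mu d_c$ at heavy nodes, set
$$u_{g^*}=\mu\Big(\sigma_g-\sum_{c\text{ a heavy child of }g}d_c\Big)$$
at donors, and set $u_c=0$ elsewhere. Then $|u_{g^*}|\le\mu K$. Conditions (a)–(c) hold for $\mu=\beta/(2+2K/\kappa_0)$. The gain is at least
$$\mu\Big(\frac12\sum_{c\text{ heavy}}d_c\Lambda(c)+\sum_g\sigma_g\Lambda(g^*)\Big)\ge\frac{\mu\beta}2\big(\Phi-O(\kappa)\big).$$
So if $s\le\kappa$ and alternative 1 fails, then $\Phi=O(\kappa)$.

**Step 3: following the vectors.** For a node $c$ with parent $g$, define
$$Y_c=\big\langle G,\ x_c-(a_c/a_g)x_g\big\rangle.$$
By (V1), the vector $x_c-(a_c/a_g)x_g$ is orthogonal to the vectors of all proper ancestors of $c$. So the $Y_c$ along a path are uncorrelated. Also $\mathbb EY_c^2=a_cd_c/a_g\le d_c$. Telescoping along the path to a leaf $i$ gives
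$$\langle G,x_i-a_ix_0\rangle=a_i\sum_cY_c/a_c.\tag{4}$$
At a crowded gate $g$, let $y=\sum_ca_c$ over its children. By (V1) and (V2),
$$\mathbb E\Big(\sum_cY_c\Big)^2=\Big\|\sum_cx_c\Big\|^2-\frac{y^2}{a_g}\le ly-\frac{y^2}{a_g}=\frac y{a_g}\sigma_g\le K\sigma_g.\tag{5}$$

Let $M=\kappa^{-3/2}$. Define $\hat Y_c$ to be:

- zero, if $c$ is stiff;
- $Y_c$ clipped to $[-M,M]$, if $c$ is free;
- minus the sum of $\hat Y$ over the siblings of $c$, if $c$ is a donor.

Each $\hat Y_c$ is an odd function of $G$, and $|\hat Y_c|\le MK/\beta$. Take
$$s=\frac{\beta^2\kappa}{2MK}\le\kappa.$$
Then $u=s\hat Y$ satisfies (a)–(c). Step 1 gives a flow $a+s\zeta$ with $\mathbb E\zeta=0$. At a leaf, $\zeta_i$ is the right side of (4) with $\hat Y$ in place of $Y$. This flow does not depend on $\lambda$.

It remains to bound the sum of $(Y_c-\hat Y_c)/a_c$ along the path to a leaf. We treat the three kinds of nodes separately.

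- *Stiff nodes.* Their terms are uncorrelated, so their sum has second moment at most $\beta^{-2}\sum d_c$, taken over the stiff nodes of the path.
- *Free nodes.* Here $|Y_c-\hat Y_c|\le Y_c^2/M$, so $\mathbb E(Y_c-\hat Y_c)^2\le3\kappa^3$. There are at most $1/\kappa$ such nodes, so their sum has second moment $O(\kappa)$.
- *Donors.* With sums over the children of $g$,
$$Y_{g^*}-\hat Y_{g^*}=\sum_cY_c-\sum_{c\ne g^*}(Y_c-\hat Y_c).$$
The last sum has $O(1)$ terms, each of second moment $O(\kappa)$. By (5), the whole expression has second moment $O(\sigma_g+\kappa)$. The path contains $O(1)$ donors.

Multiplying by $\lambda_i$ and summing over the leaves, we obtain
$$\sum_i\lambda_i\,\mathbb E\big(\zeta_i-\langle G,x_i-a_ix_0\rangle\big)^2=O(\Phi+\kappa).$$
If alternative 1 fails, Step 2 makes this $O(\kappa)$. Choosing $\kappa$ small enough in terms of $K$, $\beta$ and $\theta$ gives alternative 2. □
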